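# Competitive Optimality of the Causal Filter in Semi-martingale Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a semi-martingale channel, the conditional mean minimizes the expected causal estimation loss under the natural loss function of the channel. We ask by how much another causal estimator can beat it on a single realization. We allow feedback, and assume only that the input has finite expected Hellinger energy and that the optimal filter has finite loss on bounded intervals. For the white Gaussian channel, the supremum over inputs, competitors and horizons of the probability of being beaten by $x$ nats is exactly $e^{-x/4}$. For every channel with a nonzero Lévy measure, it lies between two absolute constant multiples of $e^{-\sqrt{2x}}$. Up to constant factors, the upper bounds hold simultaneously at all times. The lead of any competitor is therefore almost surely bounded, without stationarity or mixing. The worst-case expected lead of the best of $N$ competitors, chosen in hindsight, is asymptotic to $4\ln N$ without jumps and to $\frac12\ln^2N$ with jumps. We also obtain a sharp exponential inequality between the Hellinger energies of the filter and of the input.

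## I. Introduction

Consider the white Gaussian channel $dY_t=\sqrt\gamma X_t\,dt+dW_t$, with an input of finite expected energy that is independent of the noise. Duncan [2] proved that

$$
I(X^T;Y^T)=\frac\gamma2\,\mathbb E\int_0^T\big(X_t-\mathbb E[X_t|Y^t]\big)^2dt. \tag{1}
$$

Kadota, Zakai and Ziv [3] extended this formula to a message sent with feedback. The Poisson channel satisfies a parallel identity [4], [5]. The loss functions for the two channels are

$$
\ell_{\mathcal G}(x,y)=\tfrac12(x-y)^2,\qquad \ell_{\mathcal P}(x,y)=x\ln(x/y)-x+y .
$$

Jiao, Venkat and Weissman [1] unified these results by introducing semi-martingale channels, in which the input controls both the drift and the jump intensities of the output. They identified the cumulative loss of the optimal filter, as a random process, with the predictable part of the information density.

The optimal filter is optimal in expectation. We study how its cumulative loss compares with that of another causal estimator *on the same realization*. Three lines of work bear on this question.

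*1) Mismatched estimation and pointwise identities.* The expected excess loss of a filter designed for the wrong input law is a relative entropy [6], [5], [1]. See [7] for a recent version for Poissonized discrete channels. The pointwise identities of [8], [9], [1] express realized losses as log-likelihood ratios corrected by stochastic integrals. The variances of these integrals can grow with the horizon, so the identities do not by themselves give a bound that is uniform in time.

*2) Competitive optimality in source coding.* Under $P$, the probability that $\ln(dQ/dP)$ exceeds $x$ is at most $e^{-x}$. Thus no code is likely to be much shorter than the Shannon code [10], [11]. In that problem the loss is a function of the observed data. In filtering it depends on the hidden input.

*3) Pathwise optimal decisions.* In discrete time and with full observations, Algoet [12] showed under an integrability condition that no strategy beats the mean-optimal one by an amount linear in the horizon. Weissman and Merhav [13] showed that this can fail with partial observations, and gave a sufficient condition for binary sequences. Nobel [14] treated quadratic loss with additive noise. Van Handel [15] gave a general theory for stationary ergodic models under conditional mixing assumptions, including nonlinear filters. Pathwise optimality in this sense bounds the lead of a competitor by $o(T)$.

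For the natural loss of a semi-martingale channel, we show that the lead is $O(1)$, and we determine its worst-case tail. Under Assumption 1 below, our contributions are as follows.

1. Without jumps, the worst-case probability of a lead of $x$ is exactly $e^{-x/4}$.
2. With any nonzero Lévy measure, it is $e^{-\sqrt{2x}}$ up to absolute constant factors. The continuous and jump parts enter the identities of [1] in the same way, but they behave differently here.
3. An exponential tail returns when the competitor's intensity estimate is at most a constant multiple of the optimal one. This covers the peak-limited Poisson channel with positive dark current.
4. An almost sure energy bound on the input need not hold for the filter. We prove a sharp exponential inequality that holds instead.

Section II sets up the model. Section III states the results, Section IV proves them, and Section V concludes.

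## II. Preliminaries

### A. Semi-martingale channels

Fix a filtered probability space $(\Omega,\mathcal F,\mathbb F,P)$ satisfying the usual hypotheses, and a Lévy measure $\nu$ on $\mathbb R_0=\mathbb R\setminus\{0\}$. Put $\rho(ds,dz)=ds\,\nu(dz)$. Integrals $\int_0^t$ against $\rho$ or a jump measure run over $(0,t]\times\mathbb R_0$.

An *input* is an $\mathbb F$-predictable pair $X=(\beta_s,\lambda_{s,z})$ with $\lambda\ge0$. In particular, it may depend on a message $\alpha$ and on past outputs. Observing the output of the channel of [1] amounts to observing

- the process $U_t=\int_0^t\beta_s\,ds+W_t$, where $W$ is an $\mathbb F$-Brownian motion;
- the jump measure $\mu$ of the output, whose $\mathbb F$-compensator is $\lambda\,d\rho$.

We have absorbed the signal-to-noise ratio $\gamma$ by writing $\beta$ for $\sqrt\gamma\beta$ and $\nu$ for $\gamma\nu$. Let $\mathbb G\subset\mathbb F$ be the usual augmentation of the filtration generated by $(U,\mu)$. The *Hellinger energy* of the input is

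$$
H_t=\frac18\int_0^t\beta_s^2\,ds+\frac12\int_0^t\big(1-\sqrt\lambda\big)^2d\rho .
$$

### B. Causal estimators

A *competitor* is any $\mathbb G$-predictable pair $\tilde X=(\tilde\beta,\tilde\lambda)$ with $\tilde\lambda\ge0$. Its cumulative loss is

$$
\Lambda_t(\tilde X)=\int_0^t\ell_{\mathcal G}(\beta,\tilde\beta)\,ds+\int_0^t\ell_{\mathcal P}(\lambda,\tilde\lambda)\,d\rho\in[0,\infty].
$$

The *optimal filter* $\hat X=(\hat\beta,\hat\lambda)$ is a predictable version of $(\mathbb E[\beta_s|\mathcal G_{s-}],\mathbb E[\lambda_{s,z}|\mathcal G_{s-}])$.

**Assumption 1.** For every $t<\infty$, we have $\mathbb EH_t<\infty$, and $\Lambda_t(\hat X)<\infty$ almost surely.

Both conditions hold if the constant estimator $(0,1)$ has finite expected loss on bounded intervals. The first implies that $\lambda$ and $\hat\lambda$ are integrable over $\Omega\times[0,t]\times A$ whenever $\nu(A)<\infty$.

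We use two standard facts of filtering. The $\mathbb G$-compensator of $\mu$ is $\hat\lambda\,d\rho$, and the innovation

$$
\hat W_t=U_t-\int_0^t\hat\beta\,ds=W_t+\int_0^t(\beta-\hat\beta)\,ds \tag{2}
$$

is a $\mathbb G$-Brownian motion. For the stochastic calculus used below, see [16], [17].

**Definition 1.** The *lead* of a competitor at time $t$ is

$$
R_t=\Lambda_t(\hat X)-\Lambda_t(\tilde X)\in[-\infty,\infty).
$$

For $x>0$, let $\Psi_\nu(x)$ be the supremum of $P(R_T\ge x)$ over all inputs satisfying Assumption 1, all competitors and all $T<\infty$.

In general $R$ is not adapted to $\mathbb G$, and it is not a super-martingale in $\mathbb F$.

## III. Main results

### A. The worst-case tail of the lead

**Theorem 1.** *Let $x>0$.*

*(a) If $\nu=0$, then $\Psi_\nu(x)=e^{-x/4}$.*

*(b) There is an absolute constant $C$ such that, for every $\nu\ne0$,*

$$
\frac1{2e^2}\,e^{-\sqrt{2x}}\le\Psi_\nu(x)\le C\,e^{-\sqrt{2x}}.
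$$

*(c) Under Assumption 1, every competitor satisfies*

$$
P\Big(\sup_{t\ge0}R_t\ge x\Big)\le
\begin{cases}2e^{-x/4},&\nu=0,\\ Ce^{-\sqrt{2x}},&\nu\ne0.\end{cases}
$$

*In particular, $\sup_tR_t<\infty$ almost surely.*

Neither lower bound needs feedback. The one in (a) uses a single Gaussian message, and the one in (b) uses a single bit.

The two tails give different costs for hindsight. Let $\mathsf{lead}_\nu(N)$ be the supremum of $\mathbb E\max_{j\le N}(R_T^j)^+$ over inputs satisfying Assumption 1, finite horizons, and families of $N$ competitors with leads $R^1,\dots,R^N$.

**Corollary 1.** *As $N\to\infty$,*

$$
\mathsf{lead}_\nu(N)\sim\begin{cases}4\ln N,&\nu=0,\\ \frac12\ln^2N,&\nu\ne0.\end{cases}
$$

### B. Competitors with bounded intensity ratio

The heavier tail in Theorem 1(b) comes from competitors whose intensity estimate far exceeds $\hat\lambda$. For $K>1$ put

$$
\kappa(K)=\frac12\Big(\frac1{\ln K}-\frac1{K-1}\Big),
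$$

and let $\kappa(1)=1/4$, the limiting value.

**Theorem 2.** *Under Assumption 1, suppose that $\tilde\lambda\le K\hat\lambda$ for a constant $K\ge1$. Then, for all $T<\infty$ and $x>0$,*

$$
\mathbb E\,e^{\kappa(K)R_T}\le1,\qquad P\Big(\sup_{t\ge0}R_t\ge x\Big)\le2e^{-\kappa(K)x}.
$$

*When $\nu=0$, these bounds hold for every competitor with $K=1$.*

### C. Special cases: white Gaussian and Poisson channels

In the units of (1), Theorem 1(a) reads as follows.

**Corollary 2.** *In the white Gaussian channel, with or without feedback, suppose that $\mathbb E\int_0^TX_t^2dt<\infty$. For every causal estimator $\tilde X$ and every $x>0$,*

$$
P\Big(\int_0^T(X_t-\mathbb E[X_t|Y^t])^2dt\ge\int_0^T(X_t-\tilde X_t)^2dt+x\Big)\le e^{-\gamma x/8}.
$$

*For no $x$ can this bound be improved uniformly over inputs, estimators and horizons.*

The Poisson channel corresponds to $\nu=\delta_1$ and $\beta=0$.

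**Corollary 3.** *In the Poisson channel, suppose that $0<\lambda_0\le\lambda\le\lambda_1$ for constants $\lambda_0,\lambda_1$. Then every competitor satisfies the bounds of Theorem 2 with $K=\lambda_1/\lambda_0$. Under the constraint $0\le\lambda\le\lambda_1$ alone, the lower bound of Theorem 1(b) still holds.*

### D. The Doob–Meyer decomposition and the energy of the filter

In [1, Thm. 4], the predictable part of the information density is $A_t=\Lambda_t(\hat X)$. Suppose that the message takes $N$ values and that the input is a predictable functional of the message and the output. Each message value defines a competitor, and the correct one has zero loss. Theorem 1 therefore gives $P(A_\infty\ge x)\le CNe^{-\sqrt{2x}}$ for $\nu\ne0$.

The example in Section IV-D attains this order with $N=2$. There $A_\infty$ has no positive exponential moment, although the information density never exceeds $\ln2$.

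Now let $\hat H_t$ be the Hellinger energy of $\hat X$. An intermediate step in [1, Sec. IV] asserts that an almost sure energy bound passes from the input to the filter. This is false in general.

For a counterexample, take $\nu=0$, let $\alpha$ be uniform on $\{1,2\}$, and set $\beta=\mathbf 1_{(\alpha-1,\alpha]}$. Then $\int_0^2\beta^2ds=1$. Suppose that $U$ stays close to a path of slope $n$ on $[0,1]$ and slope $n^2$ on $[1,2]$, an event of positive probability. For large $n$, the posterior concentrates on $\alpha=1$ for most of the first interval and on $\alpha=2$ for most of the second. Thus $\int_0^2\hat\beta^2ds$ is close to $2$.

The following inequality holds instead.

**Theorem 3.** *Under Assumption 1, for $0<\theta<1$ and $T<\infty$,*

$$
\mathbb E\exp\Big(\theta\hat H_T-\frac\theta{1-\theta}H_T\Big)\le1. \tag{3}
$$

*If $H_T\le v$ almost surely, then $P(\hat H_T\ge u)\le e^{-(\sqrt u-\sqrt v)^2}$ for $u>v>0$. For each $\theta$, the coefficient $\theta/(1-\theta)$ cannot be reduced, even for the Gaussian channel with feedback.*

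## IV. Proofs

The proofs do not use the information identities of [1].

### A. Reduction to simple competitors

Call a competitor *simple* if $\tilde\beta=\hat\beta+\xi$ and $\tilde\lambda=\hat\lambda e^L$, where $\xi$ and $L$ are bounded and $\mathbb G$-predictable, and $L$ vanishes for $z$ outside a set of finite $\nu$-measure. We call $L$ its *level*. Its lead is the continuous process

$$
R_t=\int_0^t\Big[\xi(\beta-\hat\beta)-\frac{\xi^2}2\Big]ds+\int_0^t\big[L\lambda-(e^L-1)\hat\lambda\big]d\rho. \tag{4}
$$

**Lemma 1.** *For every competitor there are simple competitors whose leads satisfy $R_t\le\liminf_nR_t^n$ for all $t$, almost surely. A constraint $\tilde\lambda\le K\hat\lambda$ with $K\ge1$ can be preserved.*

*Proof.* On $\{\hat\lambda=0\}$ we have $\lambda=0$ almost everywhere, so setting $\tilde\lambda=0$ and $L=0$ there can only increase the lead. Elsewhere put $L=\ln(\tilde\lambda/\hat\lambda)\in[-\infty,\infty)$. Put $\xi=\tilde\beta-\hat\beta$. Define the $n$th competitor by clipping $\xi$ and $L$ to $[-n,n]$ and setting $L=0$ for $|z|\le1/n$.

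Its estimates lie between $\hat X$ and $\tilde X$ and converge to $\tilde X$. Both losses are convex in their second argument, so its loss integrands are dominated by the sum of those of $\hat X$ and $\tilde X$. If $\Lambda_t(\tilde X)<\infty$, dominated convergence gives $R_t^n\to R_t$. Otherwise $R_t=-\infty$. ∎

By Fatou's lemma and the continuity of our bounds in $x$, it suffices to prove the upper bounds of Theorems 1 and 2 for simple competitors on a finite interval $[0,T]$.

### B. A product of two super-martingales

We exponentiate the noise in $\mathbb F$ and the innovation in $\mathbb G$ so that the stochastic integrals cancel. This is an exponential form of the comparison between noisy and clean losses used in [13], [14].

**Lemma 2.** *Let $b_s$ and $f_{s,z}$ be bounded and $\mathbb G$-predictable. Suppose that $\sup f<1$ and that $f$ vanishes for $z$ outside a set of finite $\nu$-measure. Put*

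$$
\Gamma_t=\int_0^t\big[b(\beta-\hat\beta)-b^2\big]ds+\int_0^t\Big[f\lambda-\frac f{1-f}\hat\lambda\Big]d\rho .
$$

*Then $\mathbb Ee^{\Gamma_T/2}\le1$, and $P(\sup_{t\le T}\Gamma_t\ge2u)\le2e^{-u}$ for $u>0$.*

*Proof.* Define

$$
\begin{aligned}
\ln M_t&=-\int_0^tb\,dW-\frac12\int_0^tb^2ds+\int_0^t\ln(1-f)\,d\mu+\int_0^tf\lambda\,d\rho,\\
\ln\hat M_t&=\int_0^tb\,d\hat W-\frac12\int_0^tb^2ds-\int_0^t\ln(1-f)\,d\mu-\int_0^t\frac f{1-f}\hat\lambda\,d\rho .
\end{aligned}
$$

These are positive stochastic exponentials of local martingales in $\mathbb F$ and $\mathbb G$, respectively. Each is therefore a super-martingale in its own filtration, starting at $1$. By (2), $M_t\hat M_t=e^{\Gamma_t}$, and the first claim follows from the Cauchy–Schwarz inequality.

If $\Gamma_t\ge2u$, one of the two factors is at least $e^u$. Applying the maximal inequality to each factor gives the second claim. ∎

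*Proof of Theorem 2.* Write $\kappa=\kappa(K)$. The function

$$
\phi(L)=\frac1L-\frac1{e^L-1},\qquad\phi(0)=\frac12,
$$

is the mean of the density proportional to $e^{-Lv}$ on $[0,1]$, so it is decreasing. Hence $\kappa\le1/4$, and $2\kappa\le\phi(L)$ for $L\le\ln K$. Also $2\kappa L\le2\kappa\ln K<1$. Multiplying $2\kappa\le\phi(L)$ by $L(e^L-1)\ge0$ and rearranging gives

$$
\frac L{1-2\kappa L}\le e^L-1 .
$$

With $b=2\kappa\xi$ and $f=2\kappa L$, comparison with (4) now shows that $\Gamma_t\ge2\kappa R_t$. Apply Lemma 2. ∎

Markov's inequality gives the upper bound in Theorem 1(a). The first case of Theorem 1(c) is also proved.

### C. Large levels

For large levels, the competitor's gain $\int L\lambda\,d\rho$ is a compensator in $\mathbb F$, while its cost is a compensator in $\mathbb G$. Compensation can multiply the $p$-norm of an increasing process by $p$ [19], which suggests a square root in the tail exponent. To obtain the coefficient $\sqrt2$ and a bounded prefactor, we use a special function in the manner of Burkholder's method [20].

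**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $L$ be the level of a simple competitor, and let $D\subset\{L>6,\ s\le T\}$ be a $\mathbb G$-predictable set. Suppose that $\int_De^L\hat\lambda\,d\rho\le S$ almost surely, for a constant $S$. Then $G=\int_DL\lambda\,d\rho$ satisfies*

$$
P(G\ge u+S/2)\le C_0e^{-\sqrt{2u}},\qquad u\ge0 .
$$

*Proof.* Let $E=\{G\ge u+S/2\}$ and assume that $P(E)>0$. Put

$$
c=1-\ln P(E),\qquad Z_t=P(E|\mathcal F_t)/P(E).
$$

Then $c\ge1$, and $Z$ is a martingale with mean $1$ and values in $[0,e^c]$. We take it to be càdlàg. We shall show that, if $S\ge c$,

$$
\mathbb E[Z_TG]\le\frac{c^2}2+C_1c+\frac S2 \tag{5}
$$

with $C_1$ absolute. The argument for (5) applies to any event $E\in\mathcal F_T$ of positive probability, so we may use it with $\max(S,c)$ in place of $S$. This gives $u\le c^2/2+(C_1+1)c$. Thus $c\ge\sqrt{2u}-C_1-1$, which proves the lemma.

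*Step 1: Three estimates on the jumps.* Let $T_1<T_2<\cdots$ be the times of the finitely many atoms of $\mu$ in $D$, and let $L_n$ be the level at the $n$th atom. The process $\int_0^t\mathbf 1_DL\lambda\,d\rho$ is continuous and increasing. Integration by parts and compensation in $\mathbb F$ give

$$
\mathbb E[Z_TG]=\mathbb E\int_DZ_{s-}L\lambda\,d\rho=\mathbb E\sum_nZ_{T_n-}L_n. \tag{6}
$$

Let $\varphi\ge0$ be bounded and $\mathbb G$-predictable, with values $\varphi_n$ at these atoms. The stochastic exponential in $\mathbb G$ gives

$$
\mathbb E\prod_n(1+\varphi_n)\le\exp\Big\|\int_D\varphi\hat\lambda\,d\rho\Big\|_\infty. \tag{7}
$$

Set $\eta_n=\ln(1+e^{L_n}/S)$, $y_0=0$ and $y_n=\eta_1+\dots+\eta_n$. Since $e^{y_n}-e^{y_{n-1}}=e^{y_{n-1}+L_n}/S$, the choice $\varphi=e^L/S$ in (7) yields

$$
\mathbb E\sum_ne^{y_{n-1}+L_n}\le(e-1)S. \tag{8}
$$

Next take $\varphi=e^{L/2}-1$, which is at most $e^{-3}e^L$ on $D$. This gives $\mathbb E\exp(\frac12\sum_nL_n)\le\exp(e^{-3}S)$. By optional sampling and Jensen's inequality under $P(\cdot|E)$,

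$$
\mathbb E\sum_nZ_{T_n}L_n=\mathbb E\Big[\sum_nL_n\,\Big|\,E\Big]\le2c+2e^{-3}S. \tag{9}
$$

*Step 2: Truncating the levels.* Put $m=\ln(S/c)\ge0$ and $\bar w=m+c$. Define

$$
w_n=m+\ln Z_{T_n-}\le\bar w,\qquad k_n=\min\{L_n,(w_n-y_{n-1})^+\}.
$$

When $Z_{T_n-}>0$, the inequality $v^+\le e^{v-1}$ gives

$$
Z_{T_n-}(L_n-k_n)\le Z_{T_n-}(L_n-w_n+y_{n-1})^+\le e^{L_n+y_{n-1}-m-1}.
$$

By (8),

$$
\mathbb E\sum_nZ_{T_n-}(L_n-k_n)\le c. \tag{10}
$$

*Step 3: The special function.* Let $a=2\ln S\ge0$. Let $g$ be the continuous function that vanishes on $(-\infty,0]$ and has slopes $2,\frac12,1$ on $[0,a]$, $[a,3a]$, $[3a,\infty)$, respectively. Then

$$
g(v)\ge v^+,\qquad\int_0^\infty(g(v)-v)\,dv=6\ln^2S .
$$

For $0<p\le e^c$ and $y\ge0$, define

$$
F(v,y)=g(v-y)+\bar w\,e^{(v-\bar w)/4},\qquad B(p,y)=-p\int_{m+\ln p}^{\bar w}F(v,y)\,dv,
$$

and put $B(0,y)=0$. With $w=m+\ln p$,

$$
\partial_pB(p,y)=F(w,y)-\int_w^{\bar w}F(v,y)\,dv .
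$$

This derivative is nondecreasing in $p$, extends continuously to $p=0$, and is bounded uniformly in $(p,y)$. So $B$ is convex in $p$. It is also nonpositive and nondecreasing in $y$. Consequently,

$$
\Delta_n:=B(Z_{T_n},y_n)-B(Z_{T_n-},y_{n-1})-\partial_pB(Z_{T_n-},y_{n-1})(Z_{T_n}-Z_{T_n-})\ge0 .
$$

For a convex $C^1$ function $\Phi$, the process $\Phi(Z)-\int\Phi'(Z_-)\,dZ$ is nondecreasing, with jumps $\Phi(Z)-\Phi(Z_-)-\Phi'(Z_-)\Delta Z$ [17, Ch. IV, Thm. 66]. Apply this on each interval $(T_{n-1},T_n]$, where $T_0=0$, and after the last atom, with the value of $y$ known at the start of the interval. The resulting stochastic integral has a bounded predictable integrand and so has mean zero. Using $B\le0$ and then Jensen's inequality, we obtain

$$
\mathbb E\sum_n\Delta_n\le-\mathbb EB(Z_0,0)\le-B(1,0)\le\frac{c^2}2+cm+6\ln^2S+4\bar w. \tag{11}
$$

*Step 4: An inequality at each jump.* We claim that

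$$
Z_{T_n-}k_n\le\Delta_n+2Z_{T_n}L_n. \tag{12}
$$

Write $h(r)=1-r+r\ln r$. We first note that

$$
(1+e^{-\delta})h(r)+(\delta+2)r\ge1\qquad(r,\delta\ge0). \tag{13}
$$

Indeed, $h(r)\ge1-e^{-\sigma}-\sigma r$ for every $\sigma$. For $\sigma=\ln(1+e^\delta)$ we have $(1+e^{-\delta})(1-e^{-\sigma})=1$ and $(1+e^{-\delta})\sigma\le\delta+\ln2+1$.

Inequality (12) is immediate if $Z_{T_n}\ge Z_{T_n-}$. Otherwise let $r=Z_{T_n}/Z_{T_n-}\in[0,1)$, and write $w,k,\eta,y$ for $w_n,k_n,\eta_n,y_{n-1}$. Direct calculation and the monotonicity of $F(\cdot,y)$ give

$$
\begin{aligned}
\frac{\Delta_n}{Z_{T_n-}}
&=(1-r)F(w,y)-r\int_{w+\ln r}^wF(v,y)\,dv+r\int_{w+\ln r}^{\bar w}\big[g(v-y)-g(v-y-\eta)\big]dv\\
&\ge F(w,y)h(r)+r\int_w^{\bar w}\big[g(v-y)-g(v-y-\eta)\big]dv .
\end{aligned} \tag{14}
$$

Since $k\le L_n$, it suffices to show that the right side is at least $k-2rk$.

If $k\le a$, then $F(w,y)\ge g(k)=2k$. Apply (13) with $\delta=0$.

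If $k>a$, then $w-y\ge k$ and $\eta\ge L_n-\ln S\ge k/2$. The slope of $g$ on $[0,\infty)$ is at least $1/2$, so the last integrand in (14) is at least $k/4$. Put $\delta=(\bar w-w)/4$. Since $k\le\bar w$, we also have $F(w,y)\ge k(1+e^{-\delta})$. The right side of (14) is therefore at least

$$
k\big[(1+e^{-\delta})h(r)+\delta r\big]\ge k-2rk,
$$

by (13). This proves (12).

*Step 5: Summation.* Combining (6) and (9)–(12) gives

$$
\mathbb E[Z_TG]\le\frac{c^2}2+9c+(c+4)\ln\frac Sc+6\ln^2S+4e^{-3}S .
$$

For $S\ge c\ge1$, we have $(c+4)\ln(S/c)\le5c\ln(S/c)\le S/8+14c$. Also $6\ln^2S\le S/8+C_2$ with $C_2$ absolute, and $4e^{-3}<1/4$. This proves (5). ∎

*Proof of the upper bounds in Theorem 1(b) and (c).* Consider a simple competitor, and let $q=\sqrt{2x}$. By enlarging $C$, we may assume that $q\ge28$.

Let $R'$ be the lead obtained by replacing $L$ with $L\mathbf 1_{\{L\le6\}}$. Put

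$$
G_t=\int_0^t\mathbf 1_{\{L>6\}}L\lambda\,d\rho,\qquad\Sigma_t=\int_0^t\mathbf 1_{\{L>6\}}e^L\hat\lambda\,d\rho .
$$

By (4), $R_t\le R'_t+G_t-\frac34\Sigma_t$. Since $\kappa(e^6)>1/13$, Theorem 2 gives $P(\sup_tR'_t\ge13q)\le2e^{-q}$.

For each integer $j\ge1$, let $D_j=\{L>6,\ s\le T,\ \Sigma_s\le jq\}$. The process $\Sigma$ is continuous and $\mathbb G$-adapted, so $D_j$ satisfies the hypothesis of Lemma 3 with $S=jq$.

Suppose that $R_t\ge x$ and $R'_t<13q$ for some $t\le T$. Choose $j$ with $(j-1)q\le\Sigma_t<jq$. Then

$$
\int_{D_j}L\lambda\,d\rho\ge G_t\ge u_j+\frac{jq}2,\qquad u_j=x-14q+\frac{jq}4 .
$$

Moreover,

$$
2u_j=q(q-28)+\frac{jq}2\ge\Big(q-28+\frac{\sqrt j}5\Big)^2 .
$$

Lemma 3 and a union bound yield

$$
P\Big(\sup_{t\le T}R_t\ge x\Big)\le\Big(2+C_0e^{28}\sum_{j\ge1}e^{-\sqrt j/5}\Big)e^{-q}.
$$

The series converges, which completes the proof. ∎

### D. Lower bounds

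*The Gaussian channel.* Let $\beta_t=\alpha e^t$, where $\alpha\sim\mathcal N(0,2)$ is independent of $W$. The posterior law of $\alpha$ given $\mathcal G_t$ is Gaussian, with variance $2e^{-2t}$ and mean $2e^{-2t}\int_0^te^sdU_s$. Hence the error

$$
\varepsilon_t=\beta_t-\hat\beta_t=\alpha e^{-t}-2\int_0^te^{-(t-s)}dW_s \tag{15}
$$

has law $\mathcal N(0,2)$ and is independent of $\mathcal G_t$. It satisfies

$$
d\varepsilon_t=-\varepsilon_t\,dt-2\,dW_t=\varepsilon_t\,dt-2\,d\hat W_t. \tag{16}
$$

Fix $x'>x$ and $T_0,\delta>0$, and put $T=T_0/\delta^2$. Let $\tau$ be the first time that $2\delta\hat W_t-\delta^2t/2$ reaches $x'$, capped at $T$. Take $\tilde\beta=\hat\beta+\delta\mathbf 1_{[0,\tau]}$. By (4) and (16),

$$
R_T=2\delta\hat W_\tau-\frac{\delta^2\tau}2+\delta(\varepsilon_\tau-\varepsilon_0).
$$

Since $\tau$ is a bounded $\mathbb G$-stopping time, Itô's formula gives

$$
\mathbb E\varepsilon_\tau^2=2+\mathbb E\int_0^\tau(4-2\varepsilon_s^2)\,ds=2 .
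$$

So the last term of $R_T$ tends to zero in probability as $\delta\to0$. By Brownian scaling,

$$
\Psi_0(x)\ge P\Big(\max_{t\le T_0}(2W_t-t/2)\ge x'\Big).
$$

As $T_0\to\infty$, the right side tends to $e^{-x'/4}$. Letting $x'\downarrow x$ completes the proof of Theorem 1(a).

*Channels with jumps.* Choose $A$ with $0<\nu(A)<\infty$, and let $\alpha$ be uniform on $\{0,1\}$. Set $\beta=0$, $\lambda=\alpha/\nu(A)$ on $A$, and $\lambda=1$ elsewhere. The competitor always announces the input corresponding to $\alpha=1$.

Consider the event that $\alpha=1$ and no jump with size in $A$ occurs by time $T$. It has probability $e^{-T}/2$. On this event the competitor has zero loss, while the posterior probability of $\alpha=1$ at time $s\le T$ is $1/(1+e^s)$. Therefore

$$
R_T=\Lambda_T(\hat X)=\int_0^T\ell_{\mathcal P}\Big(1,\frac1{1+e^s}\Big)ds\ge\frac{T^2}2-T .
$$

Taking $T=2+\sqrt{2x}$ gives the lower bound in (b). Theorem 1 is proved. ∎

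### E. Proofs of the corollaries

For Corollary 1, the union bound gives

$$
\mathsf{lead}_\nu(N)\le\int_0^\infty\min\{1,N\Psi_\nu(x)\}\,dx .
$$

The right side is $4\ln N+4$ if $\nu=0$, and at most $\frac12\ln^2(CN)+\ln(CN)+1$ otherwise.

For the reverse bound, let $x_N$ be the point at which the lower bound of Theorem 1 equals $2(\ln N)/N$. For large $N$, Section IV-D provides an example without feedback in which $P(R_T\ge x_N)\ge(\ln N)/N$. Run $N$ independent copies in consecutive time intervals. Let the $j$th competitor follow the example in the $j$th interval and agree with the optimal filter elsewhere. The $N$ final leads are independent, so their maximum is at least $x_N$ with probability at least $1-1/N$. Finally, $x_N\sim4\ln N$ in the first case and $x_N\sim\frac12\ln^2N$ in the second.

Corollary 2 is a change of units.

For Corollary 3, replacing $\tilde\lambda$ by $\min(\tilde\lambda,\lambda_1)$ can only reduce the loss. The new estimate is at most $(\lambda_1/\lambda_0)\hat\lambda$, so Theorem 2 applies. For the last assertion, rescale time in the one-bit example so that its nonzero intensity is $\lambda_1$. ∎

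### F. Proof of Theorem 3

We apply Lemma 2 with $b=-\theta\hat\beta/2$. Completing the square gives

$$
b(\beta-\hat\beta)-b^2\ge\frac\theta4\hat\beta^2-\frac\theta{4(1-\theta)}\beta^2 .
$$

For the jumps we interpolate between square roots, as in Birgé's tests between Hellinger balls [21]. Put $p=\sqrt{\hat\lambda}$, $r=\theta+(1-\theta)p$ and $f=1-p/r$. Where $p>0$,

$$
f\lambda-\frac f{1-f}\hat\lambda
=\theta(1-p)^2+\frac\theta{1-\theta}\Big[\frac{(\sqrt\lambda-r)^2}r-(1-\sqrt\lambda)^2\Big].
$$

Use this $f$ on $\{p\ge1/n,\ |z|>1/n\}$ and set $f=0$ elsewhere, so that Lemma 2 applies. Denote the resulting process by $\Gamma^n$.

On $\{p=0\}$ we have $\lambda=0$ almost everywhere, and that set makes a nonpositive contribution to the exponent in (3). Hence

$$
\liminf_n\frac{\Gamma_T^n}2\ge\theta\hat H_T-\frac\theta{1-\theta}H_T .
$$

Fatou's lemma proves (3). The tail bound follows from Markov's inequality with $\theta=1-\sqrt{v/u}$.

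For sharpness we use a feedback scheme of Schalkwijk–Kailath type [18]. Given a deterministic $\psi\in L^2[0,T]$, set

$$
\beta=\psi+\varepsilon,\qquad d\varepsilon_t=\varepsilon_t\,dt-2(dU_t-\psi_t\,dt),\qquad\varepsilon_0=\alpha\sim\mathcal N(0,2). \tag{17}
$$

Then $\varepsilon$ is the process (15), and $U-\int\psi\,dt$ is the innovation of that earlier example. Thus $\hat\beta=\psi$.

The covariance kernel of $\varepsilon$ is $2e^{-|t-s|}$. Its largest eigenvalue $\sigma_T$ on $L^2[0,T]$ is at most $4$, and testing against a constant function shows that $\sigma_T\to4$. If $\psi$ is a corresponding eigenfunction, Gaussian integration gives, for $\theta'\ge0$,

$$
\mathbb Ee^{\theta\hat H_T-\theta'H_T}
=c_{T,\theta'}\exp\Big\{\frac{\|\psi\|^2}8\Big(\theta-\frac{\theta'}{1+\theta'\sigma_T/4}\Big)\Big\},
$$

where $c_{T,\theta'}>0$ does not depend on $\|\psi\|$. If $\theta'<\theta/(1-\theta)$, the inner bracket is positive for large $T$. The expectation is then unbounded as $\|\psi\|\to\infty$. ∎

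## V. Concluding remarks

Theorem 1 depends on causality: with feedback, it has no analogue for smoothing. Transmit (17) with $\psi=0$ with probability $p\in(0,1)$, and transmit $\beta=0$ otherwise. The output is a Brownian motion in both cases, so it is independent of this choice. Solving (17) backward from $T$ shows that the optimal smoother is

$$
\mathbb E[\beta_t|\mathcal G_T]=2p\int_t^Te^{t-s}dU_s .
$$

On the event that the transmitter is silent, its loss is $(1+o(1))p^2T$ in probability, while the zero estimator has no loss. The optimal smoother can thus be beaten by a margin linear in $T$ with probability close to one.

Two quantitative questions remain. Our constant $C$ is large, and we have not determined whether $e^{\sqrt{2x}}\Psi_\nu(x)$ converges when $\nu\ne0$. We also do not claim that the exponent $\kappa(K)$ in Theorem 2 is optimal for $K>1$.
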